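\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{observation}{Observation}[section]

\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\At}{\mathit{At}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\Yes}{\mathit{Yes}}
\newcommand{\No}{\mathit{No}}
\newcommand{\hit}{\mathit{hit}}
\newcommand{\coNP}{\mathbf{coNP}}
\newcommand{\NPpoly}{\mathbf{NP}/\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}

\title{How Many Answer Sets Does a Compact Unfolding Need?\\[4pt]
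\large A Tight Exponent for All Tractable Target Languages,
Assuming $\coNP\not\subseteq\NPpoly$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the semantics of Son, Pontelli, and Elkabani, an aggregate atom can be
unfolded into normal rules, one for each of its minimal solutions. The number
$\mu$ of these solutions can be exponential, even when a small circuit
recognizes solutions. This paper asks how much of this cost can be removed by
auxiliary atoms and by a richer target language. The target may be any
\emph{tractable} language: one in which answer sets can be checked efficiently,
and in which an answer set remains one when some of its atoms are added as facts.

The paper shows that the cost can be moved from the size of the program to the
number of its answer sets. A program with one aggregate atom, given by a circuit
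that recognizes its solutions, has a translation into a normal program of
polynomial size in which each answer set has at most $\mu$ copies.

The main result is that no tractable language improves on this exponent, unless
$\coNP\subseteq\NPpoly$ and the polynomial hierarchy collapses. For every such
language, every $\varepsilon\in(0,1)$, and every polynomial bound on the size of
translations, there are negation-free programs with one monotone aggregate over
$N$ atoms that require more than $\mu^{1-\varepsilon}$ copies of an answer set.
These specially constructed aggregates have circuits of size
$N^{1+\varepsilon}$ and satisfy $\mu\ge 2^{N^{1-\varepsilon}}$. The assumption
is necessary: if $\coNP\subseteq\NPpoly$, then one copy suffices in a language
whose answer sets are checked by circuits of polynomial size. Under the
assumption of the main result, the method also shows that monotone functions
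with small circuits need not have efficient statistical secret sharing schemes.
\end{abstract}

{\footnotesize\tableofcontents}

\section{Background and Motivation}

Aggregates let a single rule speak about a whole set of atoms. A common way to
define them, and to implement them, is to translate them into a language that is
already understood. Pelov, Denecker, and Bruynooghe \cite{PDB03} and Son,
Pontelli, and Elkabani \cite{SPE06} showed that this can be done for arbitrary
aggregates, including recursive ones. In the terminology of \cite{SPE06}, a
\emph{solution} of an aggregate atom $\ell$ is a partial interpretation that
forces $\ell$ to be true, and \emph{unfolding} replaces $\ell$ by each of its
minimal solutions in turn. The solver is left unchanged. All knowledge about
$\ell$ is confined to a module that recognizes its solutions.

The drawback, pointed out in \cite{SPE06}, is that the number $\mu(\ell)$ of
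minimal solutions can be exponential. For familiar aggregates this can be
repaired. A lower bound on a count or on a sum of positive weights can be
replaced by polynomially many rules with auxiliary atoms, without changing the
number of answer sets \cite{BGJ14}. Solvers also provide such aggregates as
primitives, in terms of which others can be defined. One may therefore hope for
a fixed language, with well chosen primitives, in which every aggregate with an
efficient solution module is a mere abbreviation.

This paper determines how far that hope can be realized. We ask little of the
target language and of the translation:
\begin{itemize}
\item The target language should be \emph{tractable}. By this we mean that its
answer sets can be checked by circuits of polynomial size, and that they survive
the addition of facts that are true in them. Its syntax and its primitives are
arbitrary.
\item The translation should have the same answer sets as the original program
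for every set of input facts, once auxiliary atoms are hidden. It need not be
modular or efficiently computable.
\end{itemize}
A translation may represent one answer set several times. The largest number of
copies is its \emph{multiplicity}. Multiplicity one is the usual requirement of
faithfulness \cite{Jan06}, and it allows answer sets to be counted or enumerated
directly on the translation.

For a program with a single aggregate atom $\ell$, unfolding has multiplicity one
and uses $\mu(\ell)$ rules for each occurrence of $\ell$. We prove the following
about translations of polynomial size, where the size of the original program
includes that of its solution module.
\begin{itemize}
\item Multiplicity $\mu(\ell)$ is always attainable with normal programs
(Theorem~\ref{th-upper}).
\item If $\coNP\not\subseteq\NPpoly$, then no tractable language attains
multiplicity $\mu(\ell)^{1-\varepsilon}$ for all $\ell$, for any fixed
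$\varepsilon\in(0,1)$. This holds already for monotone aggregates over $N$ atoms
with modules of size $N^{1+\varepsilon}$ and with at least
$2^{N^{1-\varepsilon}}$ minimal solutions (Theorem~\ref{th-lower}).
\item If $\coNP\subseteq\NPpoly$, then some tractable language attains
multiplicity one (Theorem~\ref{th-converse}).
\end{itemize}
Thus the best exponent of $\mu$ is either $0$ or $1$. Since
$\coNP\subseteq\NPpoly$ implies that the polynomial hierarchy collapses
\cite{Yap83}, the expected value is $1$. In the worst case, a compact translation
then needs nearly as many answer sets, in the exponent, as the unfolding has
rules.

The lower bound rests on a statement about monotone Boolean functions
(Theorem~\ref{th-cover}). One answer set of a translation is a short description
of a group of solutions of $\ell$, and this description is monotone by
construction. From a propositional formula $\varphi$ we build an aggregate that
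is easy to evaluate, and that is monotone when $\varphi$ is unsatisfiable. We
then show that a description which groups just $\mu^{\varepsilon}$ of its $\mu$
minimal solutions can be used as a short proof that $\varphi$ is unsatisfiable.
The difficulty is that such a group is an exponentially small fraction of the
solutions, so that random sampling never sees it.

Section~\ref{sec-lang} defines programs, target languages, and translations.
Section~\ref{sec-upper} proves the upper bound. Section~\ref{sec-hard} constructs
the hard aggregates, and Section~\ref{sec-lower} applies them to translations.
Section~\ref{sec-related} relates the results to earlier work, including work on
secret sharing. Section~\ref{sec-diss} examines the hypotheses and the
limitations, and Section~\ref{sec-concl} concludes.

\section{Programs with Aggregates and Their Translations}\label{sec-lang}

\subsection{Solutions and Answer Sets}

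All programs are finite and ground, and interpretations are sets of atoms. An
\emph{aggregate atom} $\ell$ has a finite nonempty set $\cH(\ell)$ of atoms, and
its truth value in $I$ is an arbitrary function of $I\cap\cH(\ell)$. It is
\emph{monotone} if $I\models\ell$ and $I\subseteq I'$ imply $I'\models\ell$.

\begin{definition}[Solution, \cite{SPE06}]
A \emph{solution} of $\ell$ is a pair $\langle S_1,S_2\rangle$ of disjoint
subsets of $\cH(\ell)$ such that $\ell$ holds in every interpretation that
contains $S_1$ and is disjoint from $S_2$. It is \emph{minimal} if no other
solution is contained in it componentwise. The number of minimal solutions of
$\ell$ is denoted by $\mu(\ell)$.
\end{definition}

A \emph{module} for $\ell$ is a Boolean circuit, with gates of fan-in at most
two, that decides whether a given pair of disjoint sets is a solution of $\ell$.
Its size counts gates and inputs. If $\ell$ is monotone, then
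$\langle S_1,S_2\rangle$ is a solution iff $S_1\models\ell$, so any circuit that
evaluates $\ell$ serves as a module. In this case the minimal solutions are the
pairs $\langle X,\emptyset\rangle$ where $X$ is a minimal set satisfying $\ell$,
and we identify them with the sets $X$.

A rule $r$ has an atom $head(r)$ as its head. Its body consists of a set $pos(r)$
of atoms, a set $neg(r)$ of negated atoms, and a set $agg(r)$ of aggregate atoms.
The set $\At(P)$ of atoms of a program $P$ includes $\cH(\ell)$ for each
aggregate atom $\ell$ of $P$. Aggregate atoms come with modules, which count
towards the size of $P$.

For an interpretation $M$, let $T_M(X)$ be the set of heads of those rules
$r\in P$ for which $pos(r)\subseteq X$, $neg(r)\cap M=\emptyset$, and each
$\ell\in agg(r)$ passes the test
\begin{equation}\label{eq-test}
\langle X\cap M\cap\cH(\ell),\ \cH(\ell)\setminus M\rangle
\text{ is a solution of }\ell .
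\end{equation}
Enlarging the components of a solution, while keeping them disjoint, gives a
solution. Hence $T_M$ is monotone, and it is the immediate consequence operator
of the program $unfolding^*(P,M)$ of \cite{SPE06}; see also \cite{SP07}.

\begin{definition}[Answer Set, \cite{SPE06}]
$M$ is an \emph{answer set} of $P$ if $M$ is the least fixpoint of $T_M$.
\end{definition}

\begin{example}\label{ex-loop}
Let $\ell$ be monotone, let $H=\cH(\ell)=\{z_1,\dots,z_N\}$, and let $h\notin H$.
The program $P_\ell$ consists of the rules
\[
h\leftarrow\ell,\qquad z_1\leftarrow h,\quad\dots,\quad z_N\leftarrow h .
\]
Add a set $X\subseteq H$ of facts. Every answer set $M$ contains $X$. For such
$M$, the least fixpoint of $T_M$ is $X$ if $X\not\models\ell$, and it is
$H\cup\{h\}$ if $X\models\ell$. This set is therefore the only answer set of
$P_\ell\cup X$. \hfill$\Box$
\end{example}

\subsection{Target Languages}

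\begin{definition}[Tractable Language]\label{def-lang}
A \emph{language} has strings as its programs. Each program $\Pi$ begins with a
list $\At(\Pi)$ of its atoms. For each set of facts $F\subseteq\At(\Pi)$, the
language specifies a set $\AS(\Pi,F)$ of subsets of $\At(\Pi)$. Ill-formed
programs have no answer sets. The language is \emph{tractable} if
\begin{itemize}
\item[$\mathbf{(L_1)}$] the relation $M\in\AS(\Pi,F)$ is decided by a family of
circuits of polynomial size, and
\item[$\mathbf{(L_2)}$] $M\in\AS(\Pi,F)$ and $F\subseteq F'\subseteq M$ imply
$M\in\AS(\Pi,F')$.
\end{itemize}
\end{definition}

Condition $\mathbf{(L_1)}$ holds whenever answer sets can be checked in
polynomial time. Finding them may still be $\mathbf{NP}$-hard.

A \emph{library} assigns an aggregate atom $\ell$ to each string, called a
\emph{name}, that begins with a list $\cH(\ell)$ of atoms. The library is
\emph{efficient} if one family of circuits of polynomial size decides, given a
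name and a pair of sets, whether the pair is a solution of the named aggregate.
The standard aggregates with polynomial-time solution tests \cite{SP07} form such
a library.

\begin{proposition}\label{prop-lib}
The programs whose aggregate atoms are given by names from a fixed efficient
library form a tractable language. In particular, normal programs do.
\end{proposition}
\pf The least fixpoint of $T_M$ is reached after at most $|\At(\Pi)|$ steps, each
making polynomially many solution tests. This gives $\mathbf{(L_1)}$. Now let $M$
be an answer set for the facts $F$, and let $F\subseteq F'\subseteq M$. Adding
facts can only enlarge the least fixpoint of $T_M$, so the new least fixpoint
contains $M$. Since $F'\subseteq M$, the set $M$ is still a fixpoint. This gives
$\mathbf{(L_2)}$. \eop

\subsection{Translations}

\begin{definition}[Translation, Multiplicity]
A program $\Pi$ of a language is a \emph{translation} of $P$ if
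$\At(P)\subseteq\At(\Pi)$ and, for every $F\subseteq\At(P)$, the sets
$M\cap\At(P)$ with $M\in\AS(\Pi,F)$ are exactly the answer sets of $P\cup F$.
Its \emph{multiplicity} is the maximum, over all such $F$, of the number of
members of $\AS(\Pi,F)$ that have the same intersection with $\At(P)$.
\end{definition}

This is uniform equivalence \cite{EF03} with hidden atoms. It reflects the
practice of writing one program and supplying instances as facts.

\begin{example}\label{ex-count}
Let $\ell$ say that at least $N/2$ of $z_1,\dots,z_N$ are true, with $N$ even.
The unfolding of $P_\ell$ has $\mu(\ell)=\binom{N}{N/2}$ rules with head $h$. We
may instead replace $h\leftarrow\ell$ by
\[
c(0,0)\leftarrow,\quad c(i,j)\leftarrow c(i-1,j),\quad
c(i,j+1)\leftarrow c(i-1,j),z_i,\quad h\leftarrow c(N,N/2),
\]
for $0\le j<i\le N$. This translation has $O(N^2)$ rules and multiplicity one.
\hfill$\Box$
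\end{example}

\section{A Translation that Guesses a Solution}\label{sec-upper}

The counter of Example~\ref{ex-count} works because it is a positive program. A
general module contains negations, and so it cannot simply be placed inside a
positive recursion. It can, however, be applied to a guessed solution, whose
atoms are then derived positively.

\begin{theorem}\label{th-upper}
Let $P$ be a program whose only aggregate atom is $\ell$, and let $\ell$ be
satisfiable. Then $P$ has a translation into a normal program, of size polynomial
in the size of $P$, whose multiplicity is at most $\mu(\ell)$.
\end{theorem}
\pf Let $H=\cH(\ell)=\{z_1,\dots,z_N\}$. Call $G\subseteq H$ \emph{admissible}
for $M$ if
\begin{itemize}
\item $M\models\ell$ and $G$ is a minimal subset of $M\cap H$ such that
$\langle G,H\setminus M\rangle$ is a solution, or
\item $M\not\models\ell$ and $G=\emptyset$.
\end{itemize}
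We have $M\models\ell$ iff $\langle M\cap H,H\setminus M\rangle$ is a solution,
and minimality can be checked by deleting one atom at a time. So there is a
circuit of NAND gates, of polynomial size, with inputs $z_i$ for $M$ and $g_i$
for $G$, and with output gates $sat$ and $ok$ which say that $M\models\ell$ and
that $G$ is admissible. Obtain $\Pi$ from $P$ by replacing $\ell$ with a new atom
$e$ and adding the following rules, in which all atoms other than the $z_i$ are
new:
\[
\begin{array}{lll}
g_i\leftarrow\naf g'_i & g'_i\leftarrow\naf g_i & (1\le i\le N)\\
v\leftarrow\naf x & v\leftarrow\naf y & (\text{each gate } v=\mathrm{NAND}(x,y))\\
d_i\leftarrow z_i & d_i\leftarrow\naf g_i & (1\le i\le N)\\
e\leftarrow sat,d_1,\dots,d_N\qquad & f\leftarrow\naf ok,\naf f .
\end{array}
\]
Input facts are untouched by this construction, so we regard them as part of $P$.

Consider an answer set of $\Pi$. Let $M$ be its intersection with $\At(P)$, and
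let $G$ consist of the $z_i$ for which $g_i$ is true. The rules for the gates
have negative bodies, so each gate atom takes the value computed by the circuit.
The rule for $f$ forces $ok$. In the reduct, $e$ is derived iff $M\models\ell$
and all atoms of $G$ are derived. All auxiliary atoms are determined by $M$ and
$G$. Hence the answer sets of $\Pi$ correspond bijectively to the pairs $(M,G)$
such that $G$ is admissible for $M$ and $M$ is the least fixpoint of $T_{M,G}$.
Here $T_{M,G}$ is $T_M$ with (\ref{eq-test}) replaced by the test
``$M\models\ell$ and $G\subseteq X$''.

If $M\not\models\ell$, both tests always fail. The two operators coincide, and
there is exactly one admissible $G$. Suppose then that $M\models\ell$.
\begin{itemize}
\item For admissible $G$ we have $T_{M,G}(X)\subseteq T_M(X)$, with equality at
$X=M$. So if $M$ is the least fixpoint of $T_{M,G}$, it is also the least
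fixpoint of $T_M$.
\item Let $M$ be the least fixpoint of $T_M$. Test (\ref{eq-test}) succeeds at
$M$, so there is a first iterate $X$ of $T_M$ at which it succeeds. Choose an
admissible $G\subseteq X$. The two tests agree on all iterates, so $M$ is the
least fixpoint of $T_{M,G}$.
\end{itemize}
Thus $\Pi$ is a translation. Finally, let $M\models\ell$ and let $G$ be
admissible. By the minimality of $G$, any minimal solution contained in
$\langle G,H\setminus M\rangle$ has first component $G$. So at most $\mu(\ell)$
sets are admissible for $M$. \eop

\section{Aggregates Whose Solutions Cannot Be Grouped}\label{sec-hard}

In Theorem~\ref{th-upper}, each copy of an answer set accounts for one solution.
To lower the multiplicity, one copy would have to account for many solutions. In
this section we construct aggregates for which this is impossible, unless
$\coNP\subseteq\NPpoly$.

\subsection{Monotone Schemes}

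Recall that a relation is in $\NPpoly$ if it has certificates of polynomial
length that are checked by circuits of polynomial size. Subsets of
$\{z_1,\dots,z_N\}$ are written as strings of $N$ bits.

\begin{definition}[Monotone Scheme]
A \emph{monotone scheme} is a pair $(\Yes,\No)$ of relations in $\NPpoly$ between
strings $e$, called \emph{descriptions}, and sets of atoms, such that
$\Yes(e,X)$ and $\No(e,Y)$ never both hold when
$X\subseteq Y\subseteq\{z_1,\dots,z_N\}$.

Let $\ell$ be a monotone aggregate atom over $z_1,\dots,z_N$. A description $e$
is \emph{safe} for $\ell$ if $\No(e,Y)$ holds for every $Y\not\models\ell$. It
\emph{covers} $X$ if $\Yes(e,X)$ holds.
\end{definition}

\begin{example}
Let a description be a Boolean circuit together with a proof of its monotonicity
in a fixed propositional proof system. Let $\Yes$ and $\No$ say that the proof is
correct and that the circuit accepts or rejects, respectively. This is a monotone
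scheme. A safe description for $\ell$ is a provably monotone circuit that implies
$\ell$. The implication itself does not have to be proved. \hfill$\Box$
\end{example}

\subsection{The Aggregate of a Formula}

Fix $\varepsilon\in(0,1)$ and the constant $d=\lceil 42/\varepsilon\rceil$. Let
$\varphi$ be a 3-CNF formula with variables $1,\dots,m$ and without repeated
clauses. We take $m$ sufficiently large and set
\[
k=(d+2)m,\qquad r=36d^2k,\qquad n=28dr .
\]
Let $q$ be the least power of $2$ with $q\ge n^2$. Let $\F$ be the field with $q$
elements, and let $\Sigma$ be its extension with $q^d$ elements. All of these
numbers are polynomial in $m$. We call the elements of $\F$ \emph{labels}, those
of $\Sigma$ \emph{symbols}, and those of $[n]=\{1,\dots,n\}$ \emph{positions}.
Fix distinct $x_1,\dots,x_n\in\F$, and let
\[
\cC=\{(g(x_1),\dots,g(x_n))\mid g\in\Sigma[x],\ \deg g<n/7\}
\]
be the corresponding Reed--Solomon code. It has $q^{dn/7}$ codewords.

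We first attach to each label a family of sets of symbols. Each family looks
random on any two symbols, yet any six members of a set almost reveal its label.

\begin{lemma}\label{lem-table}
Let $\eta=1/(100n)$ and $\Omega=[q^4]$. There are sets
$B(\lambda,\omega)\subseteq\Sigma$, for $\lambda\in\F$ and $\omega\in\Omega$,
with the following properties.
\begin{itemize}
\item[(i)] For each label $\lambda$ and all symbols $\alpha\ne\beta$, with
$\omega$ uniform in $\Omega$,
\[
\frac{1-\eta}{q}\le\Pr[\alpha\in B(\lambda,\omega)]\le\frac{1+\eta}{q},
\qquad
\Pr[\alpha,\beta\in B(\lambda,\omega)]\le\frac{1+\eta}{q^2}.
\]
\item[(ii)] Any six distinct symbols lie together in $B(\lambda,\omega)$ for at
most $6d$ pairs $(\lambda,\omega)$.
\end{itemize}
\end{lemma}
\pf Put each symbol into each set independently with probability $1/q$. Each
inequality in (i) concerns a binomial variable with mean at least $q^2$. By the
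Chernoff bound it fails with probability at most
$\exp(-\eta^2q^2/3)\le\exp(-n^2/30000)$. The number of these inequalities is at
most $3q^{2d+1}$, which is polynomial in $n$. There are $q^5$ sets, so (ii) fails
with probability at most
\[
q^{6d}\,(q^5\cdot q^{-6})^{6d+1}=1/q .
\]
For large $m$ the total probability of failure is less than $1$. \eop

For each $m$ we fix one such table of sets. It has polynomial size, does not
depend on $\varphi$, and will be built into our circuits.

\begin{definition}[Key]
A \emph{key} $b$ consists of distinct positions $i_1,\dots,i_m$ and of affine
maps $f_1,\dots,f_m:\Sigma\to\{0,1\}$, where $\Sigma$ is viewed as a vector space
over the field with two elements. It turns a codeword $a$ into the truth
assignment
\[
b(a)=(f_1(a_{i_1}),\dots,f_m(a_{i_m})).
\]
\end{definition}

A position fits into one element of $\F$, and an affine map fits into $d+1$
elements. We write a key $b$ in this way as $k$ elements of $\F$, and take them
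as the coefficients of a polynomial $g_b$ of degree less than $k$. The label of
$b$ at position $i$ is $\lambda_i(b)=g_b(x_i)$. Two distinct keys have the same
label at fewer than $k$ positions.

The aggregate will be defined over the atoms
\[
p(i,\alpha)\quad\text{and}\quad t(i,j,l,\alpha,\beta,\gamma)
\qquad(i,j,l\in[n],\ \ \alpha,\beta,\gamma\in\Sigma).
\]
Their number $N_0=nq^d+n^3q^{3d}$ satisfies $N_0+1\le q^{4d}$. A key $b$
\emph{forbids} the atom $t(i_u,i_v,i_w,\alpha,\beta,\gamma)$ if $\varphi$ has a
clause whose three literals are on the variables $u,v,w$ and are falsified by the
values $f_u(\alpha),f_v(\beta),f_w(\gamma)$, respectively.

\begin{definition}[Lower and Upper Sets]
For a codeword $a\in\cC$, the \emph{lower set} $L(a)$ consists of all atoms
$p(i,a_i)$ and all atoms $t(i,j,l,a_i,a_j,a_l)$.

For a key $b$ and $\omega\in\Omega^n$, the \emph{upper set} $U(b,\omega)$
consists of all atoms $p(i,\alpha)$ with $\alpha\in B(\lambda_i(b),\omega_i)$ and
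all $t$-atoms that $b$ does not forbid.
\end{definition}

The following is immediate from the definitions.

\begin{observation}\label{obs-incl}
$L(a)\subseteq U(b,\omega)$ iff $b(a)$ satisfies $\varphi$ and
$a_i\in B(\lambda_i(b),\omega_i)$ for every $i$. In particular, if $\varphi$ is
unsatisfiable, then no lower set is contained in an upper set.
\end{observation}

For a set $Z$ of atoms, let $Z_i=\{\alpha\mid p(i,\alpha)\in Z\}$. We say that
$Z$ is \emph{wide} if $|Z_i|\ge 6$ for at least $r$ positions $i$, and
\emph{narrow} otherwise. A narrow set allows us to find the codewords below it,
and a wide set allows us to find the keys above it. The aggregate asks whichever
question can be answered.

\begin{definition}[The Aggregate $\ell_\varphi$]
$Z\models\ell_\varphi$ iff either $Z$ is narrow and contains a lower set, or $Z$
is wide and is contained in no upper set.
\end{definition}

Let $Z$ be wide. A \emph{core} of $Z$ is a set of $6r$ of its $p$-atoms, six at
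each of $r$ positions. A key $b$ is a \emph{candidate} for the core if the core
is contained in $U(b,\omega)$ for some $\omega$.

\begin{lemma}\label{lem-cand}
A core has at most $6d$ candidates.
\end{lemma}
\pf By Lemma~\ref{lem-table}(ii), the candidates use at most $6d$ labels at each
position of the core. Among $6d+1$ candidates, two would share a label at each of
these $r$ positions. This would give $r\le\binom{6d+1}{2}k<36d^2k=r$. \eop

We use the list decoding theorem of Guruswami and Sudan \cite{GS99} in the
following form. Given a finite field $K$, a set of at most $s$ points of $K^2$,
and a degree bound $D\ge1$, all polynomials of degree at most $D$ whose graphs
contain more than $\sqrt{Ds}$ of the points can be listed in time polynomial in
$s$, $D$, and $|K|$. Distinct points may have the same first coordinate.

\begin{lemma}\label{lem-eval}
$\ell_\varphi$ is evaluated by a circuit of size polynomial in $m$.
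\end{lemma}
\pf We give a polynomial-time algorithm that has access to the table.
\begin{itemize}
\item Let $Z$ be narrow. Take the points $(x_i,\alpha)$ with $\alpha\in Z_i$ and
$|Z_i|\le5$. There are at most $5n$ of them. If $L(a)\subseteq Z$, then the
polynomial of $a$ passes through more than $n-r$ of them, and
$n-r\ge 27n/28>\sqrt{5n\cdot n/7}$. We list these polynomials and test each
inclusion $L(a)\subseteq Z$.
\item Let $Z$ be wide, and choose a core. For each position $i$ of the core, take
the points $(x_i,\lambda)$ such that some $B(\lambda,\omega)$ contains the six
chosen symbols. There are at most $6dr$ points in all. For a candidate $b$, the
polynomial $g_b$ passes through $r>\sqrt{6drk}$ of them. We list these
polynomials and keep those that encode keys. For each such key $b$, some
$U(b,\omega)$ contains $Z$ iff $Z$ has no atom forbidden by $b$ and each $Z_i$ is
contained in some set of label $\lambda_i(b)$. This is checked one position at a
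time. \hfill$\Box$
\end{itemize}

\begin{lemma}\label{lem-min}
Let $\varphi$ be unsatisfiable. Then $\ell_\varphi$ is monotone and is false in
every upper set. Each of the $q^{dn/7}$ lower sets is a minimal solution of
$\ell_\varphi$, and there are at most $q^n$ other minimal solutions.
\end{lemma}
\pf Let $Z\models\ell_\varphi$ and $Z\subseteq Z'$. If $Z$ is wide, then $Z'$ is
wide and is contained in no upper set. If $Z$ is narrow, then $Z'$ contains a
lower set, and by Observation~\ref{obs-incl} it is contained in no upper set. In
both cases $Z'\models\ell_\varphi$. An upper set contains no lower set and is
contained in itself, so $\ell_\varphi$ is false in it.

The lower sets are narrow, pairwise distinct, and of equal cardinality. Hence
they are exactly the narrow minimal solutions.

Now let $Z$ be a wide minimal solution, and choose a core. For each candidate $b$
we select a few atoms of $Z$ that lie together in no set $U(b,\omega)$. If $Z$
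has an atom forbidden by $b$, we select it. Otherwise there is a position $i$
such that no set of label $\lambda_i(b)$ contains $Z_i$. If $|Z_i|\le 6$, we
select all $p$-atoms of $Z$ at position $i$. If not, we select six of them. At
most $6d$ sets of label $\lambda_i(b)$ contain these six symbols, and for each of
these sets we select one more atom $p(i,\alpha)\in Z$ with $\alpha$ outside it.

The core and the selected atoms form a wide subset of $Z$ that is contained in no
upper set. By minimality this subset is $Z$. Lemma~\ref{lem-cand} now gives
\[
|Z|\le 6r+6d(6d+6)\le 7r .
\]
There are at most $(N_0+1)^{7r}\le q^{28dr}=q^n$ such sets. \eop

\subsection{Large Families of Solutions}

A family of $q^{5n}$ codewords is a tiny part of $\cC$, and it may be constant on
most positions. We show that it nevertheless has a property that can be verified
by random challenges. For a satisfiable $\varphi$, this property forces most
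members of a suitable distribution of upper sets to contain a lower set of the
family.

\begin{definition}[Restriction, Box]
A \emph{restriction} $\rho$ consists of a set $J\subseteq[n]$ with $|J|\ge m$ and
a symbol $\rho_i$ for each $i\notin J$. For $\cX\subseteq\cC$, let $\cX_\rho$ be
the set of all $a\in\cX$ with $a_i=\rho_i$ for every $i\notin J$.

A \emph{random box} consists of sets $V_i\subseteq\Sigma$, for $i\in J$, where
each symbol enters each set independently with probability $q^{-2}$. A codeword
$a$ lies in the box if $a_i\in V_i$ for all $i\in J$. We denote by
$\hit(\cX,\rho)$ the probability that some member of $\cX_\rho$ lies in the box.
\end{definition}

A distribution on codewords is \emph{$\theta$-spread on $J$} if, for each
$I\subseteq J$, any given values on the positions of $I$ have probability at most
$\theta^{|I|}$. Let $A$ be the number of positions of $J$ at which two
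independent samples $a,a'$ from such a distribution agree. For $y\ge0$ we have
\begin{equation}\label{eq-spread}
\E[y^A]\ \le\ \sum_{I\subseteq J}y^{|I|}\Pr[a\text{ and }a'\text{ agree on }I]
\ \le\ (1+y\theta)^n .
\end{equation}
We will combine this with the inequality $\Pr[Y>0]\ge\E[Y]^2/\E[Y^2]$ for a
nonnegative random variable $Y$ with positive mean.

\begin{lemma}\label{lem-hit}
If $\cX\subseteq\cC$ and $|\cX|\ge q^{5n}$, then $\hit(\cX,\rho)\ge 9/10$ for
some restriction $\rho$.
\end{lemma}
\pf Choose a maximal $W\subseteq[n]$ such that at least $q^{-4|W|}|\cX|$ members
of $\cX$ take the same values $(\rho_i)_{i\in W}$ on $W$. The empty set has this
property, so $W$ exists. Let $J=[n]\setminus W$. Then
\[
q^{d|J|}\ge|\cX_\rho|\ge q^{-4n}|\cX|\ge q^n ,
\]
so $|J|\ge n/d\ge m$ and $\rho$ is a restriction. The uniform distribution on
$\cX_\rho$ is $q^{-4}$-spread on $J$, because a set $I$ violating this could be
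added to $W$.

Let $Y$ be the fraction of $\cX_\rho$ that lies in the box. Then
$\E[Y]=q^{-2|J|}$, and (\ref{eq-spread}) gives
\[
\E[Y^2]=q^{-4|J|}\,\E[q^{2A}]\le\E[Y]^2\,(1+q^{-2})^n .
\]
Hence $\Pr[Y>0]\ge(1+q^{-2})^{-n}\ge 9/10$. \eop

\begin{definition}[Random Upper Set]
A \emph{random upper set} for $\rho$ is the set $U(b,\omega)$ chosen as follows.
The positions of the key $b$ are the $m$ smallest elements of $J$, and its affine
maps are uniform and independent. For $i\in J$, the indices $\omega_i$ are
uniform and independent of each other and of $b$. For $i\notin J$, $\omega_i$ is
the least index with $\rho_i\in B(\lambda_i(b),\omega_i)$.
\end{definition}
The last index exists by Lemma~\ref{lem-table}(i). Sampling this set does not
require knowledge of a satisfying assignment.

\begin{lemma}\label{lem-sound}
Let $\varphi$ be satisfiable, let $\cX\subseteq\cC$, and let
$\hit(\cX,\rho)\ge1/2$. Then, with probability at least $9/10$, a random upper
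set for $\rho$ contains $L(a)$ for some $a\in\cX$.
\end{lemma}
\pf For each box in which some member of $\cX_\rho$ lies, fix one such member.
Let $\nu$ be the distribution of this member, conditioned on the box containing
one. Given values on a nonempty $I\subseteq J$ can occur only if they belong to
the sets $V_i$, so their probability under $\nu$ is at most $2q^{-2|I|}$. Thus
$\nu$ is $(2/q^2)$-spread on $J$.

Fix an assignment $\sigma$ that satisfies $\varphi$. Call $a\in\cX_\rho$
\emph{good} if $b(a)=\sigma$ and $a_i\in B(\lambda_i(b),\omega_i)$ for all
$i\in J$. At positions outside $J$ this membership holds by the choice of
$\omega_i$. So a good $a$ satisfies $L(a)\subseteq U(b,\omega)$, by
Observation~\ref{obs-incl}. Let $Y$ be the $\nu$-measure of the set of good
codewords.

The labels depend on the affine maps, but the bounds of Lemma~\ref{lem-table}(i)
hold for every label. We may therefore apply them after conditioning on $b$.
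Since $\Pr[b(a)=\sigma]=2^{-m}$, we obtain
\[
\E[Y]\ \ge\ 2^{-m}\Big(\frac{1-\eta}{q}\Big)^{|J|}.
\]
Now let $a,a'\in\cX_\rho$ agree at exactly $A$ positions of $J$. A uniform affine
map takes independent uniform values at two distinct symbols, so
$\Pr[b(a)=b(a')=\sigma]\le 2^{-2m+A}$. Given $b$, the memberships required of $a$
and $a'$ hold together with probability at most $((1+\eta)/q^2)^{|J|}\,q^{A}$.
Averaging over independent $a,a'$ drawn from $\nu$, and using (\ref{eq-spread})
with $y=2q$, we get
\[
\frac{\E[Y^2]}{\E[Y]^2}
\ \le\ \Big(\frac{1+\eta}{(1-\eta)^2}\Big)^{n}\Big(1+\frac4q\Big)^n
\ \le\ \exp\Big(4\eta n+\frac{4n}{q}\Big)
\ \le\ \exp\Big(\frac1{25}+\frac4n\Big)\ <\ \frac{10}{9}.
\]
Hence $\Pr[Y>0]\ge 9/10$. \eop

\subsection{The Covering Bound}

\begin{theorem}\label{th-cover}
Assume $\coNP\not\subseteq\NPpoly$. Fix a monotone scheme, a number
$\varepsilon\in(0,1)$, and a polynomial $\pi$. For infinitely many $N$ there is a
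monotone aggregate atom $\ell$ over $N$ atoms such that
\begin{enumerate}
\item $\ell$ has a module of size at most $N^{1+\varepsilon}$;
\item $\mu(\ell)\ge 2^{N^{1-\varepsilon}}$;
\item every description of length at most $\pi(N)$ that is safe for $\ell$ covers
fewer than $\mu(\ell)^{\varepsilon}$ minimal solutions of $\ell$.
\end{enumerate}
\end{theorem}
\pf Let $s\ge N_0$ be an integer bound, polynomial in $m$, on the size of the
circuits of Lemma~\ref{lem-eval} regarded as modules. Put
$R=s^{\lceil 2/\varepsilon\rceil}$ and $N=RN_0$. Let $\ell^*_\varphi$ be the
conjunction of $R$ copies of $\ell_\varphi$ over disjoint sets of atoms. The
\emph{$j$-th part} of a set of atoms is its intersection with the $j$-th copy.

Let $\varphi$ be unsatisfiable. Then $\ell^*_\varphi$ is monotone, and it has a
module of size at most $R(s+1)\le Rs^2\le N^{1+\varepsilon}$. Its minimal
solutions are the sets all of whose parts are minimal solutions of
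$\ell_\varphi$. Since $N_0\le s\le N^{\varepsilon}$, we have
\[
\mu(\ell^*_\varphi)=\mu(\ell_\varphi)^R\ge 2^R\ge 2^{N^{1-\varepsilon}} .
\]
So $\ell^*_\varphi$ satisfies items 1 and 2. Suppose that the theorem fails. Then
item 3 fails for $\ell^*_\varphi$ whenever $m$ is large and $\varphi$ is
unsatisfiable. We deduce that unsatisfiability of 3-CNF formulae is in $\NPpoly$.

\smallskip\noindent{\em Claims and challenges.}
A \emph{claim} is a triple $(e,j,\rho)$, where $e$ is a description of length at
most $\pi(N)$, $j\in[R]$, and $\rho$ is a restriction. It defines the family
\[
\cX=\{a\in\cC\mid \Yes(e,X)\text{ holds for some $X$ whose $j$-th part is }L(a)\}.
\]
A \emph{challenge} consists of a random box and a random upper set $U$ for
$\rho$. Let $U^*$ be the set whose $j$-th part is $U$ and which contains all
atoms of the other copies. The challenge is \emph{met} if
\begin{itemize}
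\item[(a)] some member of $\cX_\rho$ lies in the box, and
\item[(b)] $\No(e,U^*)$ holds.
\end{itemize}
Since $q$ is a power of $2$, a challenge can be generated from a string of
uniform bits. The length of this string is polynomial in $m$, and it can be made
independent of the claim by drawing bits for all $n$ positions. Given $\varphi$,
the claim, and this string, the property of being met is in $\NPpoly$. A
certificate consists of $a$, $X$, and certificates for $\Yes(e,X)$ and
$\No(e,U^*)$.

\smallskip\noindent{\em Unsatisfiable formulae.}
Take a safe description $e$ of length at most $\pi(N)$ that covers at least
$\mu(\ell_\varphi)^{\varepsilon R}$ minimal solutions of $\ell^*_\varphi$. For
some $j$, the $j$-th parts of these solutions take at least
\[
\mu(\ell_\varphi)^\varepsilon\ge q^{\varepsilon dn/7}\ge q^{6n}
\]
different values. By Lemma~\ref{lem-min}, at least $q^{6n}-q^n\ge q^{5n}$ of
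these values are lower sets. So $|\cX|\ge q^{5n}$, and Lemma~\ref{lem-hit} gives
a restriction $\rho$ for which (a) has probability at least $9/10$. Condition (b)
always holds, because $U^*\not\models\ell^*_\varphi$ and $e$ is safe. Thus, for
some claim, the challenge is met with probability at least $9/10$.

\smallskip\noindent{\em Satisfiable formulae.}
Consider any claim. If $\hit(\cX,\rho)<1/2$, then (a) has probability less than
$1/2$. Otherwise Lemma~\ref{lem-sound} applies. With probability at least $9/10$,
the set $U^*$ then contains some $X$ with $\Yes(e,X)$, and this excludes (b).
Thus, for every claim, the challenge is met with probability at most $1/2$.

\smallskip\noindent{\em Fixing the challenges.}
For each $m$ there are at most $2^{c}$ pairs consisting of a formula and a claim,
where $c$ is polynomial in $m$. Draw $100(c+1)$ independent random strings. By
Hoeffding's inequality, for a given pair, the fraction of the resulting
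challenges that are met differs from its expectation by more than $1/10$ with
probability at most $2\exp(-2(c+1))<2^{-c}$. So one list of strings is accurate
to within $1/10$ for all pairs, and we take it as advice.

Now $\varphi$ is unsatisfiable iff there is a claim for which at least $7/10$ of
the listed challenges are met. This condition is in $\NPpoly$. Since
unsatisfiability of 3-CNF formulae is $\coNP$-complete, we obtain
$\coNP\subseteq\NPpoly$, a contradiction. \eop

\section{The Multiplicity of Translations}\label{sec-lower}

We can now prove the main result. It concerns the negation-free programs $P_\ell$
of Example~\ref{ex-loop}.

\begin{theorem}\label{th-lower}
Assume $\coNP\not\subseteq\NPpoly$. Fix a tractable language, a number
$\varepsilon\in(0,1)$, and a polynomial $\pi$. For infinitely many $N$ there is a
monotone aggregate atom $\ell$ over $N$ atoms, with a module of size at most
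$N^{1+\varepsilon}$ and with $\mu(\ell)\ge2^{N^{1-\varepsilon}}$, such that every
translation of $P_\ell$ into the language of length at most $\pi(N)$ has
multiplicity greater than $\mu(\ell)^{1-\varepsilon}$.
\end{theorem}
\pf We turn the language into a monotone scheme. A description consists of a
program $\Pi$, a set $M\subseteq\At(\Pi)$, and a list $z_1,\dots,z_N$ of distinct
atoms of $M$. For $X\subseteq H=\{z_1,\dots,z_N\}$, let $\Yes(e,X)$ hold iff $e$
has this form and $M\in\AS(\Pi,X)$. Let $\No$ be the negation of $\Yes$. Both
relations have circuits of polynomial size by $\mathbf{(L_1)}$. Since
$H\subseteq M$, condition $\mathbf{(L_2)}$ shows that $\Yes(e,X)$ implies
$\Yes(e,Y)$ whenever $X\subseteq Y\subseteq H$. So this is a monotone scheme.

If $\Pi$ has length at most $\pi(N)$, then such a description has length at most
$\pi'(N)$ for a fixed polynomial $\pi'$. Take $\ell$ from Theorem~\ref{th-cover},
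applied to this scheme, $\varepsilon$, and $\pi'$. Let $\Pi$ be a translation of
$P_\ell$ of length at most $\pi(N)$ and multiplicity $\kappa$.

Since $\ell$ is monotone and satisfiable, $H\models\ell$. By
Example~\ref{ex-loop}, every member $M$ of $\AS(\Pi,H)$ satisfies
$M\cap\At(P_\ell)=H\cup\{h\}$. Hence there are at most $\kappa$ such members.
Each of them, together with $\Pi$ and $H$, is a description.
\begin{itemize}
\item These descriptions are safe. If $Y\not\models\ell$, then the answer set of
$P_\ell\cup Y$ does not contain $h$. So no member of $\AS(\Pi,Y)$ contains $h$,
and $M\notin\AS(\Pi,Y)$.
\item Together they cover every minimal solution $X$. Indeed, some
$M\in\AS(\Pi,X)$ satisfies $M\cap\At(P_\ell)=H\cup\{h\}$, and then
$M\in\AS(\Pi,H)$ by $\mathbf{(L_2)}$.
\end{itemize}
Each description covers fewer than $\mu(\ell)^{\varepsilon}$ minimal solutions.
Therefore $\mu(\ell)<\kappa\cdot\mu(\ell)^{\varepsilon}$. \eop

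\noindent
The next theorem shows that the assumption cannot be weakened.

\begin{theorem}\label{th-converse}
If $\coNP\subseteq\NPpoly$, then there is a tractable language in which every
program with aggregates has a translation of polynomial size and multiplicity
one.
\end{theorem}
\pf Let $D$ be a circuit whose inputs are pairs of subsets of a set $H$. Define
$\ell_D$ by letting $I\models\ell_D$ iff $D(I\cap H,H\setminus I)=1$. By
induction on $|H\setminus(S_1\cup S_2)|$, the circuit $D$ is a module for
$\ell_D$ iff
\[
D(S_1,S_2)=D(S_1\cup\{z\},S_2)\wedge D(S_1,S_2\cup\{z\})
\]
for all disjoint $S_1,S_2$ and all $z\in H\setminus(S_1\cup S_2)$. This is a
$\coNP$ property of $D$. By assumption it has certificates of polynomial length,
checked by circuits of polynomial size.

Define a library whose names are triples $(H,D,y)$. A name denotes $\ell_D$ if
$y$ is a valid certificate for $D$, and an unsatisfiable aggregate otherwise.
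This library is efficient, so Proposition~\ref{prop-lib} gives a tractable
language. A program is translated by attaching a certificate to each of its
modules. \eop

\begin{corollary}
The following statements are equivalent.
\begin{enumerate}
\item $\coNP\subseteq\NPpoly$.
\item In some tractable language, all programs with aggregates have translations
of polynomial size and multiplicity one.
\item In some tractable language, and for some $\varepsilon\in(0,1)$, all
programs $P_\ell$ with $\ell$ monotone and satisfiable have translations of
polynomial size and multiplicity at most $\mu(\ell)^{1-\varepsilon}$.
\end{enumerate}
\end{corollary}
\pf Theorem~\ref{th-converse} shows that 1 implies 2. Clearly 2 implies 3, and
Theorem~\ref{th-lower} shows that 3 implies 1. \eop

\section{Related Work}\label{sec-related}

\subsection{Translations of Aggregates}

The unfolding in \cite{PDB03,SPE06} introduces no new atoms. Janhunen
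\cite{Jan06} studies translations with hidden atoms that are polynomial,
faithful, and modular, where faithfulness requires a bijection between answer
sets. Bomanson, Gebser, and Janhunen \cite{BGJ14} give compact normalizations of
weight rules. Alviano, Faber, and Gebser \cite{AFG15} rewrite recursive
aggregates, under a different semantics, into monotone ones. They use
disjunction, which in general makes answer set checking $\coNP$-hard.

Son and Pontelli \cite{SP07} show that the solution test is itself intractable
for some standard aggregates. Our lower bound has a different origin, since its
aggregates have modules of nearly linear size. Lifschitz and Razborov \cite{LR06}
prove a conditional lower bound on the size of propositional formulae that are
equivalent to a program and have no new atoms. Theorem~\ref{th-lower} allows new
atoms and ranges over all tractable target languages.

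\subsection{Monotone Circuits and Monotonicity Testing}

Some monotone functions with small circuits require monotone circuits of
exponential size. This was shown by Tardos \cite{Tar88}, and more recently for
perfect matching by Cavalar et al.\ \cite{CGRSS25}. Lower bounds of this kind
have been transferred to Datalog \cite{ACY95} and to decompositions of global
constraints \cite{BKNW09}. They are unconditional, but each concerns a fixed
model of computation, which can be strengthened by adding the hard function as a
primitive. Theorem~\ref{th-cover} is conditional, and it applies to every
monotone scheme. It also excludes descriptions that capture only
$\mu^{\varepsilon}$ of the $\mu$ minimal solutions.

Several ideas in Section~\ref{sec-hard} come from earlier work.
\begin{itemize}
\item Deriving lower and upper sets from a CNF formula follows Hrube\v{s} and
Pudl\'ak \cite{HP17} and Fleming et al.\ \cite{FPPR17}. Using polynomials as
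minimal solutions follows Andreev \cite{And87}.
\item Hiding violations of monotonicity between a decodable lower region and a
decodable upper region is the idea behind the lower bound of Halevy and
Kushilevitz for distribution-free testing \cite{HK07}.
\item The maximal restriction in Lemma~\ref{lem-hit} is the device used in
\cite{GLMWZ16}, and spread distributions are central to \cite{ALWZ21}. The random
box is a variant of the set size protocol of Goldwasser and Sipser \cite{GS86}.
\end{itemize}
The contribution here is an aggregate that can be evaluated efficiently on all
inputs, has few minimal solutions other than the lower sets, and satisfies
Lemma~\ref{lem-sound}.

\subsection{Secret Sharing}

A \emph{sharing circuit} $e$ is a randomized circuit that maps a secret bit to
$N$ shares. For a set $X$ of shares, let $\delta(e,X)$ be the statistical
distance between their joint distributions for the secrets $0$ and $1$. We say
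that $e$ is \emph{private} on $X$ if $\delta(e,X)\le1/10$, and \emph{informative}
on $X$ if $\delta(e,X)\ge9/10$. A statistical secret sharing scheme for a
monotone function is informative where the function is true and private where it
is false.

Vaikuntanathan and Vasudevan \cite{VV15} relate efficient sharing to statistical
zero knowledge. They also give evidence against schemes for all monotone
functions in $\mathbf{P}$ whose cost is bounded by one polynomial independent of
the cost of evaluating the function. The next corollary allows any polynomial in
that cost, and it places no bound on the cost of reconstruction.

\begin{corollary}
Assume $\coNP\not\subseteq\NPpoly$, and fix $\varepsilon\in(0,1)$ and a
polynomial $\pi$. For infinitely many $N$ there is a monotone function $\ell$ of
$N$ variables, with a circuit of size at most $N^{1+\varepsilon}$, that has no
statistical secret sharing scheme with a sharing circuit of length at most
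$\pi(N)$. In fact, a sharing circuit of this length that is private wherever
$\ell$ is false is informative on fewer than $\mu(\ell)^{\varepsilon}$ minimal
solutions.
\end{corollary}
\pf Let $\alpha,\beta$ be constants with $\alpha^2>\beta$. Sahai and Vadhan
\cite{SV03} show that distinguishing distance at least $\alpha$ from distance at
most $\beta$, for distributions sampled by circuits, has a statistical zero
knowledge proof. Hence this promise problem and its complement are in
$\mathbf{AM}$ \cite{For89,AH91}, and so in $\NPpoly$.

Apply this with $(\alpha,\beta)=(9/10,1/2)$ and with $(\alpha,\beta)=(1/2,1/10)$.
We obtain relations $\Yes$ and $\No$ in $\NPpoly$ such that
\[
\delta\ge9/10\ \Rightarrow\ \Yes\ \Rightarrow\ \delta>1/2,
\qquad
\delta\le1/10\ \Rightarrow\ \No\ \Rightarrow\ \delta<1/2 .
\]
Since $\delta(e,X)$ is nondecreasing in $X$, they form a monotone scheme. The
result follows from Theorem~\ref{th-cover}. \eop

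\section{Discussions}\label{sec-diss}

\subsection{The Two Conditions on the Target Language}

Neither condition of Definition~\ref{def-lang} can be dropped from
Theorem~\ref{th-lower}.
\begin{itemize}
\item Without $\mathbf{(L_1)}$, let every circuit $D$ name the aggregate ``$D$
accepts some subset of the interpretation''. This aggregate is always monotone,
and the resulting language satisfies $\mathbf{(L_2)}$. Every $P_\ell$ with $\ell$
monotone is then its own translation. Checking answer sets, however, is
$\mathbf{NP}$-hard.
\item Without $\mathbf{(L_2)}$, accept every circuit as a module on trust, and
check $M$ by iterating $X\mapsto X\cup T_M(X)$ from the empty set. This takes
polynomial time, and every program with correct modules is its own translation.
Programs with incorrect modules, however, may violate $\mathbf{(L_2)}$.
\end{itemize}
The second item describes a solver that calls a solution module and leaves its
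correctness to the user. Our results say that, unless $\coNP\subseteq\NPpoly$, no
tractable language can take over this responsibility for all modules without
paying in size or in multiplicity.

\subsection{Limitations}

Theorem~\ref{th-lower} is a conditional statement about the worst case. Its
aggregates are built for the purpose, and they depend on the target language and
on the size bound. It gives no lower bound for the standard aggregates. It
excludes translations of polynomial size and small multiplicity, but it does not
show that a translation of multiplicity one must be as large as the unfolding.
Finally, multiplicity counts answer sets. It is not a lower bound on the running
time of a solver that looks for one answer set, or that enumerates answer sets
after projection.

\section{Conclusions and Future Work}\label{sec-concl}

Unfolding spends one rule on each minimal solution of an aggregate. We showed
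that, for a program with one aggregate atom, a normal program of polynomial size
can spend at most one copy of an answer set on each minimal solution instead.
Unless $\coNP\subseteq\NPpoly$, no tractable language lowers the exponent of this
second cost, whatever primitives it offers. This is so even for negation-free
programs with one monotone aggregate.

Two questions remain. The first is whether the lower bound
$2^{N^{1-\varepsilon}}$ can be raised to $2^{\Omega(N)}$. The atoms that check
the clauses of $\varphi$, and the growing alphabet, prevent this in the present
construction. The second is to determine the trade-off between size and
multiplicity for translations whose size lies between a polynomial and
$\mu(\ell)$.

\end{document}
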